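# Learning Topic Models with a Misspecified Prior: Identifiability and Error Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Dirichlet Allocation (LDA) estimates topics by integrating each document's mixing weights against a Dirichlet prior. The true weights need not follow that law, and because the factorization into topics and weights is not unique, the prior matters even in arbitrarily large corpora. We determine which priors recover the true topics whatever the law of the weights. As documents become long and numerous, LDA is consistent for every weight density of finite entropy whose support contains the vertices of the simplex if and only if all Dirichlet parameters are at most one. No logistic-normal prior has this property. An exchangeable prior is consistent for all positive weight densities exactly when it satisfies a monotonicity condition. With three or more topics, it is consistent for all sufficiently scattered laws exactly when it is uniform. These results cover both the maximum likelihood estimator and the posterior, and allow a growing vocabulary. For Dirichlet parameters at most one, we also show that the limiting likelihood has no spurious local maxima, and we find the exact order of the error for a family of weight laws.

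**Keywords:** Topic models, Misspecification, Integrated likelihood, Volume minimization, Sufficiently scattered, Permanent.

## 1 Introduction

A topic model describes $d$ documents over a vocabulary of $V$ words through a factorization
$$U_{V\times d}=C^0_{V\times k}W^0_{k\times d}.$$
The columns of $C^0$ are the $k$ topics, and the columns of $W^0$ are the mixing weights. Document $i$ consists of $n$ independent words drawn from column $i$ of $U$.

Many simplices enclose the columns of $U$, and each gives another factorization. LDA (Blei et al., 2003) chooses among them by integrating the weights against a prior. Chen, He, Yang and Liang (2021) observed that, for long documents, the uniform prior chooses the simplex of least volume. They offered this as an explanation of why LDA works when the weights are not Dirichlet. They also remarked that other priors minimize a weighted volume, and compared several by simulation.

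In practice the prior is seldom uniform. Common choices are the Dirichlet parameters $1/k$, the parameters $50/k$ (Griffiths and Steyvers, 2004), estimated parameters, and logistic-normal priors (Blei and Lafferty, 2007). We ask two questions.

1. *Identifiability.* Which priors select the true topics regardless of how the weights are distributed?
2. *Estimation.* For such a prior, how accurate is the maximum likelihood estimator (MLE), and can the likelihood have misleading local maxima?

### 1.1 Related Work

#### 1.1.1 Correctly Specified Priors

Convergence rates for likelihood and posterior methods were obtained by Nguyen (2015), Wang (2019), Do et al. (2025), and Nguyen and Ho (2026). In these papers the true weight law belongs to the family being fitted.

#### 1.1.2 Geometric Methods

Estimators built for separable models need no parametric weight law (Arora et al., 2012; Ke and Wang, 2024). Neither does volume minimization under the sufficiently scattered condition (Fu et al., 2015; Barbarino et al., 2025). These guarantees concern estimators other than LDA. The identity between the noiseless uniform likelihood and volume also appears in Wu et al. (2022), who credit it to Bioucas-Dias. Nascimento and Bioucas-Dias (2012) fit the noiseless likelihood with Dirichlet mixtures.

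#### 1.1.3 Misspecified Priors

In a fixed model, misspecified likelihood methods converge to a Kullback–Leibler projection (Berk, 1966; White, 1982). Gourieroux et al. (1984) characterized the likelihoods for which this projection always has the correct mean. We give an analogous characterization for topics.

Ke et al. (2024) showed that the prior in LDA affects inference even in large samples. The closest positive statement that we know is that of Chen et al. (2021), for the uniform prior and a fixed vocabulary. Section 4.2 shows that their bound needs an extra assumption when $d\gg n$, so we prove the uniform case too.

### 1.2 Summary of Our Contribution

Our main result is a classification of the priors that are consistent under misspecification (Theorem 4). For LDA the condition is $\max_j\alpha_j\le1$. In particular, LDA with such a prior recovers the topics of a logistic-normal corpus, whereas every logistic-normal prior fails on some corpus generated by LDA. The key step is a pointwise inequality involving the permanent (Theorem 1).

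Second, consistency persists when $\alpha$ is chosen from the data, provided the chosen values are at most one and bounded away from zero (Corollary 5).

Third, for the same Dirichlet priors, every local maximum of the limiting likelihood is a relabeling of the truth (Theorem 6).

Finally, we find the exact order of the error when the weight density vanishes polynomially at the boundary (Theorem 7).

### 1.3 Notation and Organization

The number of topics $k\ge2$ is fixed and known. Let $\Delta$ be the probability simplex in $\mathbb R^k$, with vertices $e_1,\dots,e_k$ and relative interior $\Delta^\circ$. A matrix is *stochastic* if its columns are probability vectors. We write $\|\cdot\|$ for the $\ell_1$ norm of a vector and for the largest column $\ell_1$ norm of a matrix. The loss is
$$\mathcal D(C,C^0)=\min_\Pi\|C-C^0\Pi\|,$$
where $\Pi$ ranges over permutation matrices. For a permutation $\sigma$, set $\Pi_\sigma e_l=e_{\sigma(l)}$.

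Let $\mathcal G$ be the group of invertible $k\times k$ matrices with unit column sums. Each $B\in\mathcal G$ acts on the hyperplane containing $\Delta$, with Jacobian $|\det B|$. If $w\sim P$, then $BP$ denotes the law of $Bw$.

A *prior* is a probability density $\pi$ that is positive and continuous on $\Delta^\circ$ and zero elsewhere. It is *exchangeable* if $\pi(\Pi w)=\pi(w)$ for all $\Pi$.

Section 2 treats identifiability, Section 3 the estimators, and Section 4 the error rate. Proofs are in the supplementary material.

## 2 Identifiability under a Working Prior

### 2.1 Weighted Volume Minimization

Let the true weights have law $P$ with density $p$. For $B\in\mathcal G$, the topics $C^0B^{-1}$ and the weights $Bw$ give the same word frequencies as $C^0$ and $w$. We will show that the integrated likelihood ranks these factorizations by
$$J(B)=\mathrm{KL}(BP\,\|\,\pi)=\mathbb E\log\frac{p(w)}{|\det B|\,\pi(Bw)}\in[0,\infty].$$
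The ratio of the fitted volume to the true volume is $1/|\det B|$. The function $J$ is lower semicontinuous, and it is finite only if $B$ maps the support of $P$ into $\Delta$. Put $J_*=\min_\Pi J(\Pi)$.

**Definition 1.** The law $P$ is *admissible* if $J_*<\infty$. The prior *identifies* an admissible $P$ if $J(B)>J_*$ for every $B\in\mathcal G$ that is not a permutation. It is *misled* by an admissible $P$ if $J(B)<J_*$ for some $B\in\mathcal G$.

For a Dirichlet prior, admissibility means $\int p\log p<\infty$. To see this, apply the inequality $\mathbb Eg\le \mathrm{KL}(P\|\pi)+\log\int e^g\pi$ to a small multiple of $-\log w_j$. It shows that finite divergence from any one Dirichlet law gives $\mathbb E|\log w_j|<\infty$.

We consider three classes of laws with densities, $\mathcal P_+\subset\mathcal P_{\rm sep}\subset\mathcal P_{\rm SS}$.

- $\mathcal P_+$: the density is positive almost everywhere on $\Delta$.
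- $\mathcal P_{\rm sep}$: the support contains $e_1,\dots,e_k$.
- $\mathcal P_{\rm SS}$: the support $S$ is *sufficiently scattered*. That is, every $y$ with $y^Tw\ge0$ on $S$ satisfies $\|y\|_2\le\mathbf 1^Ty$, with equality only for nonnegative multiples of the $e_j$.

The smallest class already contains all Dirichlet laws, all logistic-normal laws, and their mixtures.

### 2.2 Monotone Priors

**Definition 2.** A prior is *monotone* if, for all $w\in\Delta^\circ$ and $j\ne l$, the function
$$t\mapsto (w_l+t)\,\pi\big(w+t(e_l-e_j)\big)$$
is nondecreasing on $(-w_l,w_j)$.

In words, $w_l\pi(w)$ never decreases when weight is moved to topic $l$. For $\mathrm{Dir}(\alpha)$ the function is proportional to $(w_l+t)^{\alpha_l}(w_j-t)^{\alpha_j-1}$. This prior is therefore monotone exactly when $\max_j\alpha_j\le1$. Finite mixtures of monotone priors are monotone.

Geometrically, the definition says that extending one edge of the fitted simplex never raises the fitted density at a point inside the original simplex. A general enclosing simplex may instead be rotated, and may match different labelings best at different points. The next theorem handles all enclosing simplices.

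**Theorem 1.** *Let $\pi$ be monotone and let $B$ be stochastic and invertible. Put $q_\sigma=\prod_lB_{\sigma(l)l}/\operatorname{per}B$, where $\operatorname{per}$ is the permanent. For all $w\in\Delta^\circ$,*
$$\frac1{\pi(Bw)}\ \ge\ \operatorname{per}B\,\sum_\sigma\frac{q_\sigma}{\pi(\Pi_\sigma w)}.\tag{1}$$
*Consequently $J(B)\ge J_*$ for every $P$. If $\pi=\mathrm{Dir}(\alpha)$ with $\alpha\in[a,1]^k$ and $a>0$, then*
$$J(B)\ \ge\ J_*+a\log\frac1{|\det B|}.\tag{2}$$

The weights $q_\sigma$ do not depend on $w$. This allows (1) to be averaged over an arbitrary law $P$.

### 2.3 Which Priors Identify the Topics

**Theorem 2.**

*(a) A Dirichlet prior with $\max_j\alpha_j\le1$ identifies every admissible $P\in\mathcal P_{\rm sep}$. Every other Dirichlet prior, and every logistic-normal prior, is misled by the uniform law, with $B$ arbitrarily close to $I$.*

*(b) A monotone prior identifies every admissible $P\in\mathcal P_+$. An exchangeable prior that is not monotone is misled by some $P\in\mathcal P_+$.*

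*(c) The uniform prior identifies every admissible $P\in\mathcal P_{\rm SS}$. If $k\ge3$, every other exchangeable prior is misled by some $P\in\mathcal P_{\rm SS}$.*

The first half of (c) is the known identifiability of volume minimization (Fu et al., 2015; Chen et al., 2021).

## 3 Maximum Integrated Likelihood Estimation

For a document $x$, let $f(x\mid u)$ be the product of the probabilities that $u$ assigns to its $n$ words. Given documents $x_1,\dots,x_d$, define
$$m_C(x)=\int f(x\mid Cw)\,\pi(w)\,dw,\qquad F(C)=\prod_{i=1}^dm_C(x_i).$$
The MLE $\hat C$ maximizes $F$ over all stochastic $V\times k$ matrices. The *posterior* combines $F$ with independent $\mathrm{Dir}(\beta,\dots,\beta)$ priors on the topics, for any fixed $\beta>0$.

### 3.1 Consistency

**Assumptions.** The law $P$ and the constant $\kappa$ are fixed, while $V$ and $C^0$ may vary with $(n,d)$.

- **(A1)** There is a $k\times V$ matrix $L$ with unit column sums such that $LC^0=I$ and $\|L\|\le\kappa$.
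- **(A2)** The weights $w^0_1,\dots,w_d^0$ are i.i.d. from an admissible law $P$.
- **(A3)** $n\to\infty$ and $\zeta:=V\log n/d\to0$.

For a fixed $C^0$, (A1) says only that $C^0$ has rank $k$, since the last row of a left inverse can be adjusted to give unit column sums. Bounded left inverses were used by Kleinberg and Sandler (2008). Topics may have zero entries, and $n$ may grow arbitrarily slowly relative to $V$.

**Theorem 3.** *Assume (A1)–(A3).*

*(i) If $\pi$ identifies $P$, then for every $\epsilon>0$ the set $\{C:\mathcal D(C,C^0)<\epsilon\}$ contains $\hat C$ with probability tending to one. Its posterior mass tends to one in probability.*

*(ii) Suppose $C^0$ is fixed, and $J(B)<J_*$ for some $B$ with $C^0B^{-1}\ge0$. Then, for some $\epsilon>0$, both limits are zero instead.*

Call $\pi$ *robust on* $\mathcal P$ if $\hat C$ is consistent whenever (A1)–(A3) hold with $P\in\mathcal P$.

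**Theorem 4 (Main result).**

*(a) $\mathrm{Dir}(\alpha)$ is robust on $\mathcal P_{\rm sep}$ if and only if $\max_j\alpha_j\le1$. No logistic-normal prior is robust, even on $\mathcal P_+$.*

*(b) An exchangeable prior is robust on $\mathcal P_+$ if and only if it is monotone.*

*(c) For $k\ge3$, an exchangeable prior is robust on $\mathcal P_{\rm SS}$ if and only if it is uniform.*

*The same statements hold with the posterior in place of the MLE.*

This follows from Theorems 2 and 3. For the negative statements, take $C^0=(1-s)k^{-1}\mathbf 1\mathbf 1^T+sI$, which satisfies $C^0B^{-1}\ge0$ for small $s>0$. In (a), the failure occurs for every fixed full-rank $C^0$ with positive entries. The default $\alpha_j=50/k$ is thus not robust when $k<50$.

### 3.2 Estimated Dirichlet Parameters

**Corollary 5.** *Assume (A1) and (A3), with i.i.d. weights from some $P\in\mathcal P_{\rm sep}$ satisfying $\int p\log p<\infty$. Let $\hat\alpha$ be any statistic, and let $\hat C$ be the MLE under $\mathrm{Dir}(\hat\alpha)$. For all $a,\epsilon>0$,*
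$$\Pr\big(\hat\alpha\in[a,1]^k,\ \mathcal D(\hat C,C^0)>\epsilon\big)\to0 .$$

This includes joint maximization over $C$ and $\alpha$. The condition on $\hat\alpha$ can be checked from the fitted model.

### 3.3 Local Maxima

**Theorem 6.** *Let $\pi=\mathrm{Dir}(\alpha)$ with $\max_j\alpha_j\le1$, and let $P\in\mathcal P_{\rm sep}$ be admissible.*

*(i) Every local minimizer of $J$ on $\{J<\infty\}$ is a permutation matrix.*

*(ii) Assume (A1)–(A3) with $C^0$ fixed, and fix $r_0>0$. Suppose an estimator $\tilde C$ has all entries at least $r_0$, maximizes $F$ over the stochastic matrices within distance $r_0$ of itself, and satisfies*
$$\log F(\hat C)-\log F(\tilde C)=o_P(nd).$$
*Then $\mathcal D(\tilde C,C^0)\to0$ in probability.*

The displayed condition says that the per-word perplexity is asymptotically optimal. Every fixed topic matrix whose simplex encloses the true one satisfies it, and local maximality then singles out the truth. Earlier guarantees for local algorithms, such as Awasthi and Risteski (2015), use sparsity assumptions and a suitable initialization.

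## 4 Error Analysis

### 4.1 The Exact Rate

Suppose that
$$p(w)=\psi(w)\prod_jw_j^{b_j-1},\qquad b_j>1,\tag{3}$$
where $\psi$ is positive and Lipschitz on $\Delta$. Put $b=\max_jb_j$ and
$$r=n^{-1/(1+b)}+d^{-1/b}.$$

**Theorem 7.** *Let $\pi=\mathrm{Dir}(\alpha)$ with $\max_j\alpha_j\le1$. Under (A1)–(A3) and (3),*
$$\mathcal D(\hat C,C^0)=O_P(r+\zeta).$$
*If also $\zeta=o(r)$ and $C^0_{vj}\le\kappa C^0_{vl}$ for all $v,j,l$, then $\mathcal D(\hat C,C^0)/r$ is bounded away from zero in probability.*

The first term of $r$ is a bias. Moving a facet inward by $t$ gains order $t$ in log-likelihood per document. It also excludes a fraction $t^b$ of the documents, at a cost of order $nt^2$ each.

### 4.2 Comparison with Existing Theoretical Results

Theorem 4 in the arXiv version of Chen et al. (2021) states an error of order $\sqrt{\log(n\vee d)/n}$ for the uniform prior. It requires only a bounded number of well-scattered documents. The following example shows that this is not enough.

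Take $k=V=2$, a positive invertible $C^0$, and $d=n^2$. Let two documents be pure, one for each topic. Draw the other weights uniformly from the middle third of $\Delta$. Their assumptions hold, with the eigenvalue condition read on the zero-sum subspace.

For the law of the other weights, $J_*=\log3$. The matrix $B$ that stretches the middle third onto $\Delta$ has $J(B)=0$. The two pure documents multiply each $F(C)$ by at most one, and $F(C^0B^{-1})$ by at least $e^{-O(n)}=e^{-o(d)}$. The proof of Theorem 3(ii) therefore applies, and the MLE is inconsistent.

The step that fails in their proof is the claim that one document far from the fitted simplex forces a constant fraction of the documents to be far from it. Our Theorem 4(c) establishes consistency of their estimator for random weights with an admissible density.

## 5 Discussion

A working prior can recover the topics without resembling the law of the weights. Under full support, the exchangeable priors that always do so are the monotone ones. Under sufficient scattering alone, with at least three topics, only the uniform prior does.

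Our results do not cover weights with exact zeros, an overspecified $k$, or the rate when some $b_j\le1$. For priors that are not exchangeable, monotonicity is sufficient, but we have proved necessity only within the Dirichlet and logistic-normal families. Theorem 6 does not exclude local maxima with poor perplexity, vanishing entries, or vanishing basins.

## References

- Arora, S., Ge, R., and Moitra, A. (2012). Learning topic models: going beyond SVD. *FOCS*.
- Awasthi, P. and Risteski, A. (2015). On some provably correct cases of variational inference for topic models. arXiv:1503.06567.
- Barbarino, G., Gillis, N., and Saha, S. (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.
- Barron, A., Schervish, M., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27.
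- Berk, R. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37.
- Blei, D. and Lafferty, J. (2007). A correlated topic model of Science. *Ann. Appl. Stat.* 1.
- Blei, D., Ng, A., and Jordan, M. (2003). Latent Dirichlet allocation. *JMLR* 3.
- Chen, Y., He, S., Yang, Y., and Liang, F. (2021). Learning topic models: identifiability and finite-sample analysis. arXiv:2110.04232.
- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
- Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
- Fu, X., Ma, W.-K., Huang, K., and Sidiropoulos, N. (2015). Blind separation of quasi-stationary sources. *IEEE Trans. Signal Process.* 63.
- Gourieroux, C., Monfort, A., and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. *Econometrica* 52.
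- Griffiths, T. and Steyvers, M. (2004). Finding scientific topics. *PNAS* 101.
- Jurkat, W. and Ryser, H. (1967). Term ranks and permanents of nonnegative matrices. *J. Algebra* 5.
- Ke, S., Montiel Olea, J. L., and Nesbit, J. (2024). Robust machine learning algorithms for text analysis. *Quant. Econ.* 15.
- Ke, Z. T. and Wang, M. (2024). Using SVD for topic modeling. *JASA* 119.
- Kleinberg, J. and Sandler, M. (2008). Using mixture models for collaborative filtering. *J. Comput. Syst. Sci.* 74.
- Nascimento, J. and Bioucas-Dias, J. (2012). Hyperspectral unmixing based on mixtures of Dirichlet components. *IEEE Trans. Geosci. Remote Sens.* 50.
- Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.
- Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli* 21.
- Wang, Y. (2019). Convergence rates of latent topic models under relaxed identifiability conditions. *Electron. J. Stat.* 13.
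- White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50.
- Wu, R., Ma, W.-K., Li, Y., So, A. M.-C., and Sidiropoulos, N. (2022). Probabilistic simplex component analysis. arXiv:2103.10027.

---

# Supplementary Material

Throughout, "w.h.p." means with probability tending to one. For fixed $j\ne l$, let
$$T_t=I+t(e_j-e_l)e_l^T.$$
This matrix moves the amount $tw_l$ from coordinate $l$ to coordinate $j$, and $\det T_t=1-t$. By Hadamard's inequality, a stochastic matrix has $|\det B|\le1$, with equality only for permutations.

## A Proofs for Section 2

### A.1 Proof of Theorem 1

The following lemma is a form of the permanent bound of Jurkat and Ryser (1967).

**Lemma A.1.** *Let $M$ be a nonnegative square matrix with row sums at most $z_j>0$ and column sums at most $w_l>0$. Then*
$$\operatorname{per}\big(M_{jl}/\min(z_j,w_l)\big)\le1.$$

*Proof.* Use induction on the size. After transposing if necessary, the smallest of all the bounds is some $z_j$. Row $j$ of the scaled matrix is then $(M_{jl}/z_j)_l$, with sum at most one. Expand the permanent along this row. Every minor satisfies the hypothesis, so its permanent is at most one. ∎

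For any $w,z\in\Delta^\circ$, monotonicity gives
$$\frac{\pi(z)}{\pi(w)}\le\prod_l\frac{w_l}{\min(z_l,w_l)}.\tag{4}$$
To see this, pass from $w$ to $z$ by finitely many transfers, each from a coordinate above its target to one below its target, without overshooting. A transfer that lowers a coordinate from $s$ to $s'$ multiplies $\pi$ by at most $s/s'$. These factors telescope.

Now put $z=Bw\in\Delta^\circ$ and $M=B\operatorname{diag}(w)$. This matrix has row sums $z$ and column sums $w$. Applying (4) to $\Pi_\sigma w$ gives
$$\frac{\pi(Bw)}{\pi(\Pi_\sigma w)}\prod_lB_{\sigma(l)l}\le\prod_l\frac{M_{\sigma(l)l}}{\min(z_{\sigma(l)},w_l)}.$$
Summing over $\sigma$ and using Lemma A.1 proves (1).

Since $|\det B|\le\operatorname{per}B$, the arithmetic–geometric mean inequality yields
$$|\det B|\,\pi(Bw)\le\prod_\sigma\pi(\Pi_\sigma w)^{q_\sigma}.\tag{5}$$
Hence $J(B)\ge\sum_\sigma q_\sigma J(\Pi_\sigma)\ge J_*$.

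This proof of (5) does not use integrability of $\pi$. If $\alpha\in[a,1]^k$ with $a<1$, the function $\pi^{1/(1-a)}$ also satisfies Definition 2. Applying (5) to it replaces $|\det B|$ by $|\det B|^{1-a}$, which gives (2). For $a=1$, (2) is an identity. ∎

### A.2 Proof of Theorem 2

**The positive statements.** If $P\in\mathcal P_{\rm sep}$ and $J(B)<\infty$, then $B$ is stochastic. Part (a) thus follows from (2).

For (b), suppose $J(B)=J_*$. Then (5) is an equality almost everywhere. Equality of the arithmetic and geometric means gives $|\det B|\pi(Bw)=\pi(\Pi_\sigma w)$ almost everywhere, for any $\sigma$ with $q_\sigma>0$. Integration shows that $B\Delta$ has $\pi$-probability one. Thus $B\Delta=\Delta$, and $B$ is a permutation.

For (c), finiteness of $J(B)$ gives $J(B)=J_*-\log|\det B|$, and every row of $B$ is nonnegative on the support. As in the works cited after the theorem,
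$$|\det B|\le\prod_j\|B_{j\cdot}\|_2\le\prod_jB_{j\cdot}\mathbf 1\le1,$$
because the row sums add up to $k$. Equality forces every row to be a coordinate vector, so $B$ is a permutation.

**The negative statement in (a).** Let $P$ be uniform, so that $J_*=J(I)<\infty$. Write $w=\xi/\sum_m\xi_m$ with independent standard exponentials $\xi_m$. The ratio $R=w_l/w_j$ has density $(1+R)^{-2}$. For $s=\log(1+tR)$, integration gives, as $t\downarrow0$,
$$\mathbb Es\sim t\log\tfrac1t,\qquad \mathbb Es^2=O(t),\qquad \mathbb E[s\log R]\sim\tfrac t2\log^2\tfrac1t .$$
For a Dirichlet prior with $\alpha_j>1$,
$$J(I)-J(T_t)=\alpha_l\log(1-t)+(\alpha_j-1)\mathbb Es,$$
which is positive for small $t$.

A logistic-normal prior has
$$\log\pi(w)=\text{const}-\tfrac12(y-\mu)^T\Omega(y-\mu)-\mathbf 1^Ty,\qquad y=\log w,$$
with $\Omega\mathbf 1=0$ and $\Omega_{jj}>0$. The map $T_t$ adds $s$ to $y_j$ and $\log(1-t)$ to $y_l$. Also,
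$$(\Omega y)_j=-\Omega_{jj}\log R+\sum_{m\ne j}\Omega_{jm}\log(\xi_m/\xi_l).$$
Integrating first over $\xi_j$ gives $\mathbb E[s\,|\log(\xi_m/\xi_l)|]=O(t\log\frac1t)$ for $m\ne j$. Therefore
$$J(I)-J(T_t)=\Omega_{jj}\,\mathbb E[s\log R]+O(t\log\tfrac1t),$$
which is again positive for small $t$.

The other negative statements use the following lemma.

**Lemma A.2.** *Let $\pi$ be exchangeable and $B\in\mathcal G$. If $|\det B|\pi(Bw)>\pi(w)$ at some $w\in\Delta^\circ$, then $\pi$ is misled by a law whose density is positive exactly on $O=\Delta^\circ\cap B^{-1}\Delta^\circ$.*

*Proof.* The function $g(w)=\log[|\det B|\pi(Bw)/\pi(w)]$ is continuous on $O$ and positive on a closed ball in $O$. Mix the uniform law on that ball with a small amount of the density proportional to $(1+|g|+|\log\pi|)^{-1}$ on $O$. Then $J_*=J(I)<\infty$ and $J(I)-J(B)=\mathbb Eg>0$. ∎

**The negative statement in (b).** Failure of monotonicity is the hypothesis of Lemma A.2 for some $B=T_t$ with $0<t<1$. In this case $O=\Delta^\circ$.

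**The negative statement in (c).** Suppose $\pi$ is exchangeable and is misled by no law in $\mathcal P_{\rm SS}$. Consider $B\in\mathcal G$ with
$$\|B_{j\cdot}\|_2<B_{j\cdot}\mathbf 1\quad\text{for every }j.\tag{6}$$
By Farkas' lemma, a vector that is nonnegative on $S=\Delta\cap B^{-1}\Delta$ is a nonnegative combination of the $e_j$ and the rows of $B$. The triangle inequality and (6) then show that $S$ is sufficiently scattered. By Lemma A.2,
$$|\det B|\,\pi(Bw)\le\pi(w)\quad\text{for all }w\in\Delta^\circ.\tag{7}$$

Let $\mathcal H$ be the space of matrices with zero column sums whose off-diagonal entries sum to zero in each row. These matrices have trace zero. For small nonzero $H\in\mathcal H$, put
$$B_H=(1-s)(I+H)+\frac sk\mathbf 1\mathbf 1^T,\qquad s=K\|H\|_F^2 .$$
Row $j$ of $I+H$ has sum $1+H_{jj}$ and Euclidean norm $1+H_{jj}+O(\|H\|^2)$. So $B_H$ satisfies (6) if the constant $K$ is large. Moreover, $\det B_H=1+O(\|H\|^2)$.

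Fix $w\in\Delta^\circ$. We claim that $H\mapsto Hw$ maps $\mathcal H$ onto the zero-sum vectors. Let $w_m$ be a smallest coordinate, and let $j,l$ be any two other indices. The matrix $(e_j-e_l)e_l^T-(e_j-e_m)e_m^T$ lies in $\mathcal H$ and sends $w$ to
$$w_l(e_j-e_l)-w_m(e_j-e_m).$$
Subtracting the same vector with $j$ and $l$ exchanged leaves $(w_j+w_l-w_m)(e_j-e_l)\ne0$. The range thus contains $e_j-e_l$, and then $e_j-e_m$. This proves the claim.

By the implicit function theorem, each $w'\in\Delta^\circ$ near $w$ equals $B_Hw$ with $\|H\|=O(\|w'-w\|)$, locally uniformly in $w$. Then (7) gives
$$\log\pi(w')-\log\pi(w)\le O(\|w'-w\|^2).$$
Exchanging $w$ and $w'$ shows that $\log\pi$ has derivative zero everywhere. Hence $\pi$ is uniform. ∎

## B Proofs for Section 3

### B.1 Bounds on the Integrated Likelihood

Let $m_0(x)=\int f(x\mid C^0w)P(dw)$ be the true law of a document. Put
$$F_0=\prod_im_0(x_i),\qquad \ell(C)=\frac1d\log\frac{F(C)}{F_0}.$$

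We use a finite net $\mathcal N$ of topic matrices. Given $C$, round its entries up to multiples of $1/(Vn^2)$ and renormalize the columns. The resulting *net point* $C'$ satisfies $C\le(1+n^{-2})C'$ entrywise. There are at most $\binom{Vn^2+2V}{V}$ rounded columns. Hence
$$\|C-C'\|\le2n^{-2},\qquad \ell(C)\le\ell(C')+1/n,\qquad \log|\mathcal N|=O(d\zeta).\tag{8}$$

**Lemma B.1.** *Let $C$ be a nonrandom topic matrix. Let $\phi$ be an injective, piecewise linear map from a set of full $P$-measure into $\Delta^\circ$, with Jacobian $|\phi'|$. Then w.h.p.*
$$\ell(C)\ge\frac1d\sum_i\log\frac{|\phi'(w_i^0)|\,\pi(\phi(w_i^0))\,f(x_i\mid C\phi(w_i^0))}{p(w_i^0)\,f(x_i\mid C^0w_i^0)}-\zeta .$$
*In particular, for fixed $B$ with $J(B)<\infty$ and $C^0B^{-1}\ge0$,*
$$\ell(C^0B^{-1})\ge-J(B)-o_P(1).$$

*Proof.* Let $Z_i$ be the $i$-th fraction. A change of variables gives $\mathbb E[Z_i\mathbb 1\{x_i=x\}]\le m_C(x)$. Hence $\mathbb E[Z_im_0(x_i)/m_C(x_i)]\le1$, with $0/0=0$. Markov's inequality for the product over $i$ gives the first claim, with failure probability $e^{-d\zeta}\to0$. For the second, take $\phi=B$ and apply the law of large numbers. ∎

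**Lemma B.2.** *Fix $c<\infty$ and $\epsilon>0$, and let*
$$\mathcal C=\{C:\ \|C-C^0B^{-1}\|\ge\epsilon\ \text{ for all }B\in\mathcal G\text{ with }J(B)\le c\}.$$
*There is $\eta>0$ such that, for any sequence of nonrandom probability measures $\Lambda$ on topic matrices, w.h.p.*
$$\int_{\mathcal C}e^{d\ell(C)}\Lambda(dC)\le e^{-d(c+\eta)}\qquad\text{and}\qquad\sup_{\mathcal C}\ell\le-c-\eta .$$

*Proof.* The second bound follows from the first and (8), on taking $\Lambda$ uniform on $\mathcal N$ and decreasing $\epsilon$ and $\eta$.

For the first, we use a standard device from posterior consistency (see Barron et al., 1999). Let $\mathbb Q$ be the working law of $(C,W,X)$. Under it, $C\sim\Lambda$, the columns of $W$ are i.i.d. from $\pi$, and the corpus $X$ is generated from $CW$. Write $\mathbb Q(\mathcal E,X)$ for the probability that $\mathcal E$ occurs and the corpus equals $X$. Under the true law,
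$$\mathbb E\big[\mathbb Q(\mathcal E,X)/F_0\big]\le\mathbb Q(\mathcal E).\tag{9}$$
The integral to be bounded is $\mathbb Q(C\in\mathcal C,X)/F_0$. We cover the event $\{C\in\mathcal C\}$ by two events of small $\mathbb Q$-probability.

*Step 1: concentration.* For a $V\times d$ matrix $N$, let $|N|_\square=d^{-1}\max_{t\in[-1,1]^d}\|Nt\|$. Let $\hat U$ be the matrix of observed word frequencies, and put
$$\mathcal E_1=\{|\hat U-CW|_\square>\delta\}.$$
For sign vectors $s$ and $t$, the quantity $d^{-1}s^T(\hat U-CW)t$ is a centered average of $nd$ conditionally independent signs. Hoeffding's inequality gives
$$\mathbb Q(\mathcal E_1)\le2^{V+d}e^{-nd\delta^2/2}.\tag{10}$$

Under the true law, the following hold w.h.p., and we assume them below.

- $|\hat U-C^0W^0|_\square\le\delta$.
- The empirical law of the $w_i^0$ is within $\delta$ of $P$ in Wasserstein distance.
- The entries of $W^+=W^{0T}(W^0W^{0T})^{-1}$ are $O(1/d)$, since $\mathbb Eww^T$ is nonsingular.

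*Step 2: factorizations that fit the corpus.* Outside $\mathcal E_1$, the matrix $N=CW-C^0W^0$ has $|N|_\square\le2\delta$. Put $B=WW^+$. It has bounded norm, and its column sums are one because $\mathbf 1^TW=\mathbf 1^TW^0$.

The matrix $CB-C^0=NW^+$ has norm $O(\delta)$, so $LCB=I+O(\delta)$. For small $\delta$, it follows that $B$ is invertible, that $B^{-1}=LC+O(\delta)$, and that
$$\|C-C^0B^{-1}\|=O(\delta).$$
The columns of $LCW-W^0=LN$ have average norm at most $2k\kappa\delta$. Thus the columns of $W-BW^0$ have average norm $O(\delta)$. The empirical law of $W$ is therefore within $O(\delta)$ of $BP$.

All these constants are bounded by some $K$ depending only on $k$, $\kappa$ and $P$. If $C\in\mathcal C$ and $\delta$ is small, then $B$ lies in the compact set
$$\mathcal F=\{B\in\mathcal G:\ \|B\|,\|B^{-1}\|\le K,\ \ \|B^{-1}-B'^{-1}\|\ge\epsilon/2\text{ whenever }J(B')\le c\}.$$
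On this set $J>c$.

*Step 3: large deviations.* Let $\mathcal M$ be the closed set of laws on $\Delta$ within $K\delta$ of $\{BP:B\in\mathcal F\}$. By compactness and lower semicontinuity, there are $\delta,\eta>0$ with
$$\inf_{\mu\in\mathcal M}\mathrm{KL}(\mu\|\pi)>c+2\eta.$$
Let $\mathcal E_2$ be the event that the empirical law of $W$ lies in $\mathcal M$. Sanov's theorem for closed sets (Dembo and Zeitouni, 1998, Theorem 6.2.10) states that
$$\limsup d^{-1}\log\mathbb Q(\mathcal E_2)\le-\inf_{\mu\in\mathcal M}\mathrm{KL}(\mu\|\pi).$$
With (10), this gives $\mathbb Q(\mathcal E_1\cup\mathcal E_2)\le2e^{-d(c+2\eta)}$ eventually. By Step 2, w.h.p. $\mathbb Q(C\in\mathcal C,X)\le\mathbb Q(\mathcal E_1\cup\mathcal E_2,X)$. Now apply (9) and Markov's inequality. ∎

### B.2 Proof of Theorem 3

In (i), take $c=J_*$ and $C^*=C^0\Pi^{-1}$, where $J(\Pi)=J_*$. The set $\{J\le c\}$ consists of permutations, so $\{\mathcal D\ge\epsilon\}\subset\mathcal C$.

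In (ii), take $c=J(B)$ and $C^*=C^0B^{-1}$. The closed set $\{J\le c\}$ misses a neighborhood of every permutation. By (A1), $\{\mathcal D<\epsilon\}\subset\mathcal C$ for small $\epsilon$.

In both cases $\ell(C^*)\ge-c-o_P(1)$ by Lemma B.1. Lemma B.2 then gives $\hat C\notin\mathcal C$ w.h.p.

For the posterior, let $\Lambda$ be the Dirichlet prior on topics. We claim that
$$\Lambda\{C\ge(1-n^{-2})C^*\}\ge e^{-O(V\log n)}.$$
For one column, substitute $u=(1-s)u^*+sz$, with $s=n^{-2}$ and $z$ a probability vector. If $\beta\ge1$, the bound $u_v\ge sz_v$ gives mass at least $s^{V\beta-1}$. If $\beta<1$, the bound $\prod_vu_v\le V^{-V}$ gives mass at least
$$s^{V-1}\frac{\Gamma(V\beta)V^{V(1-\beta)}}{\Gamma(\beta)^V\Gamma(V)}\ge s^Ve^{-O(V)},$$
by Stirling's formula. This proves the claim.

On this set $\ell(C)\ge\ell(C^*)-2/n$. Hence $\int e^{d\ell}\,d\Lambda\ge e^{-d(c+o_P(1))}$. By Lemma B.2, the posterior mass of $\mathcal C$ tends to zero. ∎

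### B.3 Proof of Corollary 5

Let $Z(\alpha)$ be the Dirichlet normalizing constant. Both $\log Z(\alpha)$ and $J_*(\alpha)$ are continuous on $[a,1]^k$. Given $\theta>0$, divide this cube into finitely many boxes on which each varies by at most $\theta$.

Let $\alpha^-\le\hat\alpha\le\alpha^+$ be the extreme corners of the box containing $\hat\alpha$. Since $\prod_jw_j^{\alpha_j-1}$ decreases in $\alpha$, Lemma B.1 gives, w.h.p.,
$$\ell_{\alpha^-}(\hat C)\ge\ell_{\hat\alpha}(\hat C)-\theta\ge\max_C\ell_{\alpha^+}(C)-2\theta\ge-J_*(\alpha^-)-4\theta .$$
Apply Lemma B.2 at each of the finitely many corners. By (2), $\hat C$ is within $\epsilon/2$ of some $C^0B^{-1}$ with $B$ stochastic and $|\det B|\ge e^{-4\theta/a}$. For small $\theta$, compactness places $B^{-1}$ within $\epsilon/2$ of a permutation. ∎

### B.4 Proof of Theorem 6

*(i)* The set $\{J<\infty\}$ consists of the invertible stochastic matrices. With $\theta_j=1-\alpha_j\in[0,1)$,
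$$J(B)=\text{const}-\log|\det B|+\sum_j\theta_j\,\mathbb E\log(Bw)_j .$$
Let $B$ be a local minimizer, and suppose column $l$ has positive entries in rows $j\ne m$. Along the line $B_t=B+t(e_j-e_m)e_l^T$, we have $\det B_t=(1+ct)\det B$ for some $c$.

The variables $X=w_l/(Bw)_j$ and $Y=w_l/(Bw)_m$ are positive and bounded. The first-order condition at $t=0$ is $c=\theta_j\mathbb EX-\theta_m\mathbb EY$. The second derivative of $J(B_t)$ at zero is therefore
$$c^2-\theta_j\mathbb EX^2-\theta_m\mathbb EY^2\le(\theta_j^2-\theta_j)\mathbb EX^2+(\theta_m^2-\theta_m)\mathbb EY^2 .$$
This is negative unless $\theta_j=\theta_m=0$.

Now consider the face of stochastic matrices that vanish wherever $B$ does. By what we just proved, every row with $\theta_j>0$ is constant on this face. So $\det$ has a local extremum at its relative interior point $B$.

The determinant is affine in each column, hence a harmonic polynomial on the face. By the maximum principle it is constant there. Its values at the vertices of the face are integers. Thus $|\det B|=1$, and $B$ is a permutation.

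*(ii)* By compactness, it suffices to show that each $C^*$ with positive entries and $\mathcal D(C^*,C^0)>0$ has a neighborhood that w.h.p. does not contain $\tilde C$.

Suppose first that some true topic lies outside the convex hull of the columns of $C^*$. A linear functional then separates a positive fraction of the vectors $C^0w_i^0$ from the hull of every $C$ near $C^*$, by a fixed margin. So, for some $\delta>0$, w.h.p. $|CW-C^0W^0|_\square>2\delta$ for all such $C$ and all $W$.

The event $\mathcal E_1$ therefore occurs for all these pairs. By (8)–(10), w.h.p. $\ell\le-n\delta^2/4$ on a neighborhood of $C^*$. But the hypothesis and Lemma B.1 give $\ell(\tilde C)\ge-o_P(n)$.

Otherwise $C^0=C^*B$, where $B$ is stochastic, invertible and not a permutation. By (i), there is $B'$ with $J(B')<J(B)$ such that $C'=C^0B'^{-1}$ is positive and within $r_0/2$ of $C^*$. Apply Lemmas B.1 and B.2 with $c=J(B')$. They give a neighborhood of $C^*$, of radius less than $r_0/2$, on which w.h.p. $\ell<\ell(C')$. This neighborhood cannot contain $\tilde C$. ∎

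## C Proof of Theorem 7

By Theorem 4, the net point of $\hat C$ is w.h.p. within any fixed $\epsilon_0>0$ of some labeling of $C^0$. The assumptions hold for all $k!$ labelings, so we argue for one of them.

Fix $\tau=n^{-\omega}$ with $1/(1+b)<\omega<1/2$. Then $\tau=o(r)$. By Hoeffding's inequality, an average of $n$ independent bounded variables deviates from its mean by $\tau$ with probability smaller than any power of $1/n$.

**Step 1: a comparison inequality.** For a net point $C$ with $\|C-C^0\|\le\epsilon_0$, put
$$A=LC,\qquad B=A^{-1}=I+H,\qquad \epsilon=\|H\|,\qquad \nu=\|C-C^0A\|.$$
For small $\epsilon_0$ we have $\|A-I\|\le2\epsilon$ and
$$\epsilon/(2\kappa)\le\|C-C^0\|\le\nu+2\epsilon.$$
Choose a sign vector $s$ so that $g=(I-C^0L)^Ts$ satisfies $\|C^Tg\|_\infty=\nu$. The entries of $g$ are bounded by $1+\kappa$, and $g^TC^0=0$.

Let $\rho=p/\pi$ on $\Delta^\circ$ and $\rho=0$ elsewhere. This function is bounded. Write $\rho^\tau(y)=\sup_{\|y'-y\|\le\tau}\rho(y')$. For a document $x$ with word frequencies $\hat u$, set $\hat w=L\hat u$ and
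$$h(x)=\rho^\tau(\hat w)\,\mathbb 1\{|g^T\hat u|\le\tau\}+1/n .$$

Let $G$ be a set of documents and $\lambda\ge0$, both determined by $C$. Write $m_C[\cdot]$ for expectation under $m_C$. Under the true law, for large $n$,
$$\mathbb E\frac{m_C(x)h(x)e^{\lambda\mathbb 1_G(x)}}{m_0(x)}\le m_C[he^{\lambda\mathbb 1_G}],\qquad \mathbb E\frac{\rho(w)}{h(x)}\le1+\frac1n .$$
The second bound holds because the ratio is always $O(n)$, and is at most one unless $\|\hat w-w\|>\tau$ or $|g^T\hat u|>\tau$.

Apply Markov's inequality to the two products over documents, with a union bound over $\mathcal N$. Let $\bar R=d^{-1}\sum_i\log\rho(w_i^0)$, and let $\hat P(G)$ be the fraction of documents in $G$. Then w.h.p., for all these $C$ and for the at most two choices of $(G,\lambda)$ used below,
$$\ell(C)+\bar R\le\log m_C[he^{\lambda\mathbb 1_G}]-\lambda\hat P(G)+O(\zeta+1/n).\tag{11}$$
At the net point of $\hat C$, Lemma B.1 with $\phi=I$ and (8) give
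$$\ell(C)+\bar R\ge-\zeta-1/n.\tag{12}$$

**Step 2: expansion.** By Hoeffding's inequality,
$$m_C[h]\le\int\rho^{2\tau}(Az)\,\mathbb 1\{|g^TCz|\le2\tau\}\,\pi(z)\,dz+2/n .\tag{13}$$
By compactness, $\sup_{\|v\|_\infty=1}\pi\{|v^Tz|\le t\}\to0$ as $t\to0$. If $\nu/\tau$ exceeds a large constant, then $m_C[h]\le1/2$. So (11) with $\lambda=0$ and (12) force $\nu=O(\tau)$ at the net point of $\hat C$.

Next we show that, as $\epsilon+\tau\to0$,
$$m_C[h]\le1-\sum_{j\ne l}\gamma_{jl}H_{jl}+o(\epsilon)+O(\tau),\qquad \gamma_{jl}=\alpha_l+(1-\alpha_j)\,\mathbb E\frac{w_l}{w_j}.\tag{14}$$
The $\gamma_{jl}$ are positive because $\alpha_j\le1$. They are finite because $b_j>1$ gives $\mathbb Ew_j^{-1}<\infty$.

Drop the indicator in (13) and put $u=4(\epsilon+\tau)$. On $\{z_j\le u\}$ we have $\rho^{2\tau}(Az)=O(u^{b_j-\alpha_j})$, and this set has $\pi$-mass $O(u^{\alpha_j})$. It contributes $o(u)$.

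On $\{\min_jz_j>u\}$, the form (3) gives
$$\rho^{2\tau}(Az)\le\rho(Az)+O(\tau)\,\rho(z)\sum_jz_j^{-1}.$$
The last term integrates to $O(\tau)$. After the substitution $w=Az$, the integral of the first term is at most
$$\mathbb E\Big[\frac{|\det B|\,\pi(Bw)}{\pi(w)}\,;\ \min_jw_j\ge u/2\Big].$$
On this event $|(Hw)_j|\le w_j/2$, and the ratio equals
$$1+\operatorname{tr}H+\sum_j(\alpha_j-1)\frac{(Hw)_j}{w_j}+O\Big(\sum_j\frac{\epsilon}{w_j}\min\Big(1,\frac\epsilon{w_j}\Big)\Big).$$
By dominated convergence the remainder has expectation $o(\epsilon)$. Removing the restriction on $w$ from the linear terms also costs $o(\epsilon)$. Substituting $H_{ll}=-\sum_{j\ne l}H_{jl}$ gives (14).

**Step 3: the upper bound.** Since $\sum_{j\ne l}|H_{jl}|\ge\epsilon/2$, there is a constant $c_1>0$ for which one of the following two cases holds.

*Case I: $\sum_{j\ne l}\gamma_{jl}H_{jl}\ge c_1\epsilon$.* Take $\lambda=0$. For small $\epsilon_0$, (11), (12) and (14) give $\epsilon=O(\tau+\zeta)$.

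*Case II: $H_{jl}\le-c_1\epsilon$ for some $j\ne l$.* We may assume $\epsilon\ge Mr$ for a large constant $M$. Take
$$G=\{x:(B\hat w)_j\le-c_1\epsilon/4\}.$$
Under $m_C$, given the latent weight $z$, the variable $(B\hat w)_j$ is an average of $n$ independent bounded terms with mean $z_j\ge0$. Hence $m_C(G)\le e^{-2\lambda}$ for $\lambda=c_2n\epsilon^2$ and some constant $c_2>0$. With (14), this gives $m_C[he^{\lambda\mathbb 1_G}]\le1+O(\epsilon)$.

For a small constant $c_3$, a true document lies in $G$ whenever
$$w_l\ge1-c_3,\qquad w_j\le c_3\epsilon,\qquad\|\hat w-w\|\le\tau.$$
Indeed, the first two conditions give $(Bw)_j\le-c_1\epsilon/2$. This event increases with $\epsilon$, and its probability is at least a constant times $\epsilon^b$.

Apply Chernoff's bound at the scales $\epsilon=2^mMr$ and use $dr^b\ge1$. We obtain $\hat P(G)\ge c_4\epsilon^b$ simultaneously for all such $C$, except with probability at most $k^2\sum_{m\ge0}\exp(-c_52^{mb}M^b)$. This probability tends to zero as $M\to\infty$.

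Since $n\epsilon^{1+b}\ge M^{1+b}$, the right side of (11) is then at most
$$O(\epsilon+\zeta)-c_2c_4M^{1+b}\epsilon.$$
For large $M$, (12) forces $\epsilon=O(\zeta)$.

Together with $\nu=O(\tau)$ and (8), the two cases prove the upper bound.

**Step 4: the lower bound.** Choose $j$ with $b_j=b$, and any $l\ne j$. Let $t=\theta r$ for a small constant $\theta>0$. The matrix $T_{-t}^{-1}=T_{t/(1+t)}$ is stochastic, so $C_t=C^0T_{-t}^{-1}$ is a topic matrix.

Define $\phi=T_{-t}$ outside the layer $\mathcal L=\{w_j\le2tw_l\}$. On $\mathcal L$, let $\phi$ move three quarters of $w_j$ to coordinate $l$. The image $z=\phi(w)$ has $z_j/z_l>t/(1+t)$ in the first case and $z_j/z_l\le t/2$ in the second. So $\phi$ is injective.

Apply Lemma B.1 to $C_t$ and $\phi$, and add $\bar R$ to both sides. A document outside $\mathcal L$ has $C_t\phi(w)=C^0w$, and contributes at least $\alpha_l\log(1+t)$. A document in $\mathcal L$ contributes at least $-2-Y$, where
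$$Y=\log\frac{f(x\mid C^0w)}{f(x\mid C_t\phi(w))}.$$
On $\mathcal L$ we have $\|T_{-t}^{-1}\phi(w)-w\|=O(t)$. By the assumption on the rows of $C^0$, the two word distributions have entrywise ratios $1+O(t)$. Thus $\mathbb E[Y\mid w]=O(nt^2)$. Since $\mathbb E[e^{-Y}\mid w]\le1$, we also have $\mathbb E[Y_+\mid w]=O(1+nt^2)$.

As $P(\mathcal L)=O(t^b)$, the expected loss per document due to the layer is $O(t^b+nt^{2+b})$. There are two cases.

- If $n^{-1/(1+b)}\ge d^{-1/b}$, Markov's inequality makes this loss smaller than $\alpha_lt/2$, except with probability $O(\theta^{1+b})+o(1)$.
- Otherwise, the layer contains no document, except with probability $O(\theta^b)$.

In either case, with probability $1-O(\theta^b)-o(1)$,
$$\ell(\hat C)+\bar R\ge\ell(C_t)+\bar R\ge\alpha_lt/3 .$$
On the other hand, when $\hat C$ is near this labeling, (8), (11) with $\lambda=0$, and (14) give
$$\ell(\hat C)+\bar R\le O\big(\|\hat C-C^0\|+\tau+\zeta\big).$$
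Since $\tau+\zeta=o(r)$, the error is at least a constant times $\theta r$ with probability $1-O(\theta^b)-o(1)$. As $\theta$ is arbitrary, the lower bound follows. ∎
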